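\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PPAD}{\textsf{PPAD}}
\newcommand{\PC}{\textsc{Pure-Circuit}}
\newcommand{\ep}{\epsilon}
\newcommand{\MS}{\mathcal S}
\newcommand{\MA}{\mathcal A}
\newcommand{\MD}{\mathcal D}
\newcommand{\MT}{\mathcal T}
\newcommand{\BP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ctl}{\mathrm{cr}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\Lo}{\mathrm{Lo}}
\newcommand{\Hi}{\mathrm{Hi}}
\newcommand{\lx}{\underline{x}}
\newcommand{\ux}{\overline{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Approximation Threshold for Stationary Equilibrium\\ in Turn-Based Stochastic Games}
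\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, to leading order in the discount factor $\gamma$, how well a stationary Markov perfect equilibrium of a two-player turn-based stochastic game can be approximated in polynomial time. With rewards and values in $[0,1]$ and $\gamma\le 1/2$, the problem is \PPAD-hard for every error below $\gamma(1-\gamma)/9$. A new deterministic algorithm solves it for every error above an explicit quantity equal to $\gamma/9+O(\gamma^2)$. The constant $1/9$ is therefore optimal unless \PPAD{} is tractable. The same sharp constant appears at every discount factor when actions have a weak effect on transitions. At $\gamma=1/2$ we obtain hardness for every error below $1/36$, and for constant $\gamma$ close to $1$ a second reduction gives hardness at error $1/6$. Daskalakis, Golowich and Zhang proved hardness for an unspecified constant, and the best previous explicit constant, due to Hansen and Nie, is about $0.0006$. Our hardness results also apply to coarse correlated equilibria.
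\end{abstract}

\section{Introduction}

Stochastic games \cite{Sha53} are the standard model of multi-agent reinforcement learning, and stationary Markov policies are the simplest way to play them. Every finite discounted game has a Nash equilibrium (NE) in such policies \cite{Fin64}. Daskalakis, Golowich and Zhang \cite{DGZ23} showed that finding one is intractable even in a very restricted setting. For some constant $\ep>0$, it is \PPAD-hard to compute an $\ep$-perfect NE of a two-player turn-based game with discount factor $1/2$. Correlation has no effect in turn-based games, so their theorem also covers coarse correlated equilibria (CCE).

The force of this theorem depends on the size of $\ep$. Hansen and Nie \cite{HN25} made the constant explicit, proving hardness for $\ep<(3-2\sqrt2)/288\approx 0.0006$ when values lie in $[0,1]$. This leaves open, for example, whether one can efficiently compute a policy from which no player gains more than one percent of the value range. In the other direction, myopic play has error at most $\gamma$, and we know of no better polynomial-time guarantee in the literature. We narrow this gap from both sides and close it asymptotically. Appendix~\ref{sec:related} discusses further related work.

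\paragraph{Overview of results.} We prove the following for two-player turn-based games; see also Table~\ref{tab:summary}.
\begin{itemize}
\item Theorem~\ref{thm:hard} shows that for $\gamma\le1/2$, computing an $\ep$-perfect NE or CCE is \PPAD-hard for every $\ep<\gamma(1-\gamma)/9$. In the setting of \cite{DGZ23,HN25} this gives $\ep<1/36$, more than $46$ times the previous constant.
\item Theorem~\ref{thm:alg} gives a polynomial-time algorithm with error $\gamma/9+O(\gamma^2)$. Thus the threshold between hardness and tractability is $(1+O(\gamma))\gamma/9$. Both theorems hold with $\gamma$ replaced by an \emph{effective discount} $\beta\le\gamma$, which is small whenever actions affect transitions only weakly.
\item Theorem~\ref{thm:patient} shows that $\ep=1/6$ is \PPAD-hard for every constant discount factor close enough to $1$. This is about $280$ times the previous constant. By our algorithm, the same accuracy is tractable at $\gamma=1/2$.
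\end{itemize}
These three theorems are unconditional. The two sides match only as $\beta\to0$. At $\beta=1/2$ they differ by a factor of about $5.3$, and for $\beta$ near $1$ our algorithmic bound is vacuous. We do not address the learning theorem of \cite{DGZ23}.

\begin{table}[t]
\centering
\caption{\small Computing an $\ep$-perfect NE (equivalently, CCE) in two-player turn-based games with values in $[0,1]$. For rewards in $[-1,1]$, as in \cite{DGZ23}, all errors double. The last entry of the second column follows from \cite{HN25} and Lemma~\ref{lem:slow}.}
\label{tab:summary}
\medskip
\begin{tabular}{c|c|cc}
\toprule
\textbf{Discount} & \textbf{Previous explicit} & \textbf{\PPAD-hard} & \textbf{Polynomial time}\\
 & \textbf{hardness} & (Theorems \ref{thm:hard}, \ref{thm:patient}) & (Theorem \ref{thm:alg})\\
\midrule
$\gamma\to0$ & -- & $\ep<\gamma(1-\gamma)/9$ & $\ep>\gamma/9+O(\gamma^2)$\\
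$\gamma=1/10$ & -- & $\ep<0.010$ & $\ep\ge0.013$\\
$\gamma=1/2$ & $\ep\approx0.0006$ \cite{HN25} & $\ep<1/36$ & $\ep\ge0.146$\\
$\gamma$ near $1$ & $\ep\approx0.0006$ & $\ep\le1/6$ & --\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation.} We write $\Delta(\MA)$ for the probability simplex on a finite set $\MA$, $\ip{\cdot}{\cdot}$ for the inner product, $\|\cdot\|$ for the maximum norm, and $\mathbf 1[\cdot]$ for an indicator.

\section{Problem Formulation \& Preliminaries}

\subsection{Turn-based stochastic games}

Throughout, a \emph{game} is a two-player turn-based stochastic game with rational data. It has a finite state space $\MS$ and a discount factor $\gamma\in(0,1)$. At state $s$, the \emph{controller} $\ctl(s)\in\{1,2\}$ picks an action $a$ from a finite set $\MA(s)$. Each player $i$ receives $r_i(s,a)\in[0,1]$, and the next state is drawn from $\BP(\cdot|s,a)$. A \emph{stationary policy} $\pi$ specifies a distribution $\pi(s)\in\Delta(\MA(s))$ at each state. Its values are
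\[
V_i^\pi(s)=(1-\gamma)\,\E_\pi\Big[\sum_{h\ge1}\gamma^{h-1}r_i(s_h,a_h)\ \Big|\ s_1=s\Big]\in[0,1].
\]
Let $W_i^\pi(s)$ be the largest value that player $i$ can obtain from $s$ when the other player follows $\pi$. This maximum is attained by a stationary policy.

\subsection{Equilibrium notions}

\begin{definition}
A stationary policy $\pi$ is an \emph{$\ep$-perfect NE} if $W_i^\pi(s)-V_i^\pi(s)\le\ep$ for all $i$ and $s$. Given an initial distribution $\mu$, it is an \emph{$\ep$-stationary NE} if $\E_{s\sim\mu}[W_i^\pi(s)-V_i^\pi(s)]\le\ep$ for both $i$.
\end{definition}

In a turn-based game, a correlated policy can be replaced by the controller's marginal at each state without changing values or best-response values. These notions therefore coincide with the $\ep$-perfect CCE and $\ep$-stationary CCE of \cite{DGZ23}.

For $x=(x_1,x_2)\in[0,1]^{\{1,2\}\times\MS}$, put $Q_i^x(s,a)=(1-\gamma)r_i(s,a)+\gamma\ip{\BP(\cdot|s,a)}{x_i}$ and
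\begin{equation}\label{eq:bellman}
(\MT^\pi x)_i(s)=\begin{cases}\max_a Q_i^x(s,a)& i=\ctl(s),\\ \ip{\pi(s)}{Q_i^x(s,\cdot)}& i\ne\ctl(s).\end{cases}
\end{equation}
The map $\MT^\pi$ is a $\gamma$-contraction, and its fixed point is $W=W^\pi$. The \emph{local gap} at $s$ is
\[
g^\pi(s)=\max_aQ_i^{W}(s,a)-\ip{\pi(s)}{Q_i^{W}(s,\cdot)},\qquad i=\ctl(s).
\]

\begin{lemma}\label{lem:gap}
Let $R_i=W_i^\pi-V_i^\pi$. Then $g^\pi(s)\le R_{\ctl(s)}(s)$ for all $s$, and $\|R_i\|\le\|g^\pi\|/(1-\gamma)$.
\end{lemma}
\begin{proof}
Subtracting the Bellman equation for $V_i^\pi$ from that for $W_i^\pi$ gives
\[
R_i(s)=\mathbf 1[i=\ctl(s)]\,g^\pi(s)+\gamma\,\E_{a\sim\pi(s)}\ip{\BP(\cdot|s,a)}{R_i}.
\]
Both claims follow, since $R_i\ge0$.
\end{proof}

\subsection{The effective discount}

For $\kappa\in(0,1]$, call a game \emph{$\kappa$-controlled} if there are kernels $\BP_0,\BP_1$ with
\[
\BP(\cdot|s,a)=(1-\kappa)\BP_0(\cdot|s)+\kappa\,\BP_1(\cdot|s,a).
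\]
Every game is $1$-controlled. For $\kappa<1$, such a decomposition can be found, when one exists, by taking $\BP_0(\cdot|s)$ proportional to $\min_a\BP(\cdot|s,a)$. Define the \emph{effective discount}
\[
\beta=\beta(\gamma,\kappa)=\frac{\gamma\kappa}{1-\gamma+\gamma\kappa}.
\]
A reader interested only in unrestricted games may set $\kappa=1$ and $\beta=\gamma$ everywhere. The next lemma is the standard device of adding self-loops.

\begin{lemma}\label{lem:slow}
Let $0<\beta'\le\beta(\gamma,\kappa)$, with $\beta',\gamma$ rational. Any $\beta'$-discounted game can be efficiently converted into a $\gamma$-discounted $\kappa$-controlled game with the same states and actions, and the same $V^\pi,W^\pi$ for every stationary $\pi$.
\end{lemma}
\begin{proof}
Choose the rational $\kappa'\le\kappa$ with $\beta(\gamma,\kappa')=\beta'$. Let the new game stay in place with probability $1-\kappa'$ and otherwise follow the old kernel. Write $r^\pi,\BP^\pi$ for the old rewards and kernel averaged over $\pi$. The new Bellman equation is $V=(1-\gamma)r^\pi+\gamma(1-\kappa')V+\gamma\kappa'\BP^\pi V$, which rearranges to $V=(1-\beta')r^\pi+\beta'\BP^\pi V$. Hence all stationary policies keep their values, and so do best responses.
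\end{proof}

\subsection{\PPAD{} and the \PC{} problem}

An instance of \PC{} consists of nodes and gates, where each node is an output of exactly one gate. The task is to find an assignment $\phi$ of values in $\{0,1,\bot\}$ to the nodes that satisfies every gate:
\begin{itemize}
\item \textsf{NOT}, with input $c$ and output $w$: if $\phi(c)\in\{0,1\}$, then $\phi(w)=1-\phi(c)$.
\item \textsf{OR}, with inputs $c,c'$ and output $w$: if some input is $1$ then $\phi(w)=1$, and if both are $0$ then $\phi(w)=0$.
\item \textsf{PURIFY}, with input $c$ and outputs $w,w'$: at least one output lies in $\{0,1\}$, and if $\phi(c)\in\{0,1\}$ then both outputs equal $\phi(c)$.
\end{itemize}

\begin{theorem}[\cite{DFHM24}]\label{thm:pc}
\PC{} is \PPAD-complete.
\end{theorem}

\section{\PPAD-Hardness Results for Stationary Equilibria}\label{sec:lb}

Our first theorem applies to every discount factor.

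\begin{theorem}[Hardness up to the threshold]\label{thm:hard}
Fix rational $\gamma\in(0,1)$ and $\kappa\in(0,1]$, and let $\hat\beta=\min\{\beta(\gamma,\kappa),1/2\}$. For every constant
\[
0<\ep<\frac{\hat\beta(1-\hat\beta)}{9},
\]
it is \PPAD-hard to compute an $\ep$-perfect NE, or an $\ep$-perfect CCE, of a two-player turn-based $\gamma$-discounted $\kappa$-controlled game with at most three actions per state.
\end{theorem}

With two actions per state, the same holds with $5/49$ in place of $1/9$ (Remark~\ref{rem:two}). For patient players we obtain a much larger constant.

\begin{theorem}[Hardness for patient players]\label{thm:patient}
There is a constant $\gamma_0<1$ such that, for every fixed rational $\gamma\in[\gamma_0,1)$, it is \PPAD-hard to compute a $\frac16$-perfect NE, or a $\frac16$-perfect CCE, of a two-player turn-based $\gamma$-discounted game with at most three actions per state.
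\end{theorem}

The first reduction also gives linear dependence on the discount for the non-perfect notion.

\begin{corollary}\label{cor:nonperfect}
Suppose that, for some constant $\delta>0$, it is \PPAD-hard to satisfy all but a $\delta$-fraction of the gates of a \PC{} instance. Then computing a $(\delta\hat\beta/1152)$-stationary NE or CCE is \PPAD-hard for the games of Theorem~\ref{thm:hard}.
\end{corollary}

The hypothesis of the corollary is equivalent to the PCP-for-\PPAD{} conjecture \cite{BPR16,DFHM26}, of which a proof has been announced in \cite{Ope26}. We use it nowhere else.

\subsection{Proof overview for Theorems \ref{thm:hard} and \ref{thm:patient}}

As in \cite{HN25}, we reduce from \PC{} and let the players alternate along each wire. The earlier reductions treat the rewards collected beyond a gate's inputs as an error term. We make them cancel exactly. Each bit is stored in two \emph{twin} states, which pose the same decision problem to their controller but pay the other player in opposite ways. The signal is the difference between the other player's \emph{best-response} values at the twins. A player's best-response values at her own twins are equal, however badly she plays, so the rest of the game drops out of this difference.

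Write $\eta=\ep/(\gamma(1-\gamma))$. Copying a signal of strength $d$ then yields strength at least $1-2\eta/d$. A logic gate halves the strength of its input before this map is applied. If $\eta<1/9$, repeated copying raises strength $1/3$ to $2/3$, which repairs the loss.

The term $2\eta/d$ arises because a player may take the wrong action with moderate probability. For Theorem~\ref{thm:patient} we remove this option by placing each action at the end of a long corridor, in which the controller can step forward or back. Under a stationary policy, a corridor cannot be crossed quickly in both directions. If an action is worse than the best one by more than $\ep$, perfection forces a quick return from the far end of its corridor with probability bounded away from zero. The discounted probability of reaching that end is then negligible. The controller can still waste time in the corridors, and we bound this effect separately.

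\section{A Matching Polynomial-Time Algorithm}\label{sec:ub}

The algorithm searches for the vector $W^\pi$ and recovers $\pi$ from it at the end. This builds on an observation in the \PPAD-membership proof of \cite{HN25}: with two players, the values that the controller's optimal choices can give to her opponent form an interval. We use the same fact for nearly optimal choices.

\subsection{Preliminaries for boxes of values}\label{sec:boxes}

Fix a $\kappa$-controlled game and put $\alpha=1-\gamma+\gamma\kappa$. Then $Q_i^x(s,a)=(1-\alpha)y_i^x(s)+\alpha q_i^x(s,a)$, where
\[
y_i^x(s)=\ip{\BP_0(\cdot|s)}{x_i},\qquad q_i^x(s,a)=(1-\beta)r_i(s,a)+\beta\ip{\BP_1(\cdot|s,a)}{x_i}.
\]
Fix a tolerance $e>0$. For payoff vectors $f,h\in[0,1]^{\MA(s)}$ of the controller and her opponent, let
\begin{gather*}
\MD(f)=\{p\in\Delta(\MA(s)):\ip pf\ge\max\nolimits_af(a)-e\},\\
\lo(f,h)=\min_{p\in\MD(f)}\ip ph,\qquad \hi(f,h)=\max_{p\in\MD(f)}\ip ph.
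\end{gather*}

A \emph{box} is a nonempty set $B=\{x:\lx\le x\le\ux\}\subseteq[0,1]^{\{1,2\}\times\MS}$. Its \emph{width} is $\|\ux-\lx\|$. Let $s$ have controller $i$ and opponent $j$, and let $F_s(B)=\{f:q_i^{\lx}(s,\cdot)\le f\le q_i^{\ux}(s,\cdot)\}$. Define
\begin{align*}
\Lo_{(i,s)}(B)&=(1-\alpha)y_i^{\ux}(s)+\alpha\max_aq_i^{\ux}(s,a),\\
\Hi_{(i,s)}(B)&=(1-\alpha)y_i^{\lx}(s)+\alpha\max_aq_i^{\lx}(s,a),\\
\Lo_{(j,s)}(B)&=(1-\alpha)y_j^{\ux}(s)+\alpha\max_{f\in F_s(B)}\lo\big(f,q_j^{\ux}(s,\cdot)\big),\\
\Hi_{(j,s)}(B)&=(1-\alpha)y_j^{\lx}(s)+\alpha\min_{f\in F_s(B)}\hi\big(f,q_j^{\lx}(s,\cdot)\big).
\end{align*}
For each $x\in B$ and coordinate $k$, the nearly optimal choices produce an interval of possible values of $(\MT^\pi x)_k$. The number $\Lo_k(B)$ bounds the lower ends of these intervals from above, and $\Hi_k(B)$ bounds their upper ends from below. It may well happen that $\Lo_k(B)>\Hi_k(B)$. Call $B$ \emph{stable} if
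\[
\Lo_k(B)\le\ux_k\quad\text{and}\quad\Hi_k(B)\ge\lx_k\qquad\text{for every coordinate }k.
\]

\subsection{The \texttt{TrimCenterTrim} algorithm}

Algorithm~\ref{alg:main} shrinks a stable box greedily on a grid of mesh $\tau$. When it gets stuck, it discards all points that are more than $\theta$ away from some point of the box. It then shrinks greedily once more.

\begin{algorithm}[ht]
\caption{\texttt{TrimCenterTrim}, with parameters $e,\theta,\tau$}\label{alg:main}
\begin{algorithmic}[1]
\State Set $\lx\gets\mathbf 0$ and $\ux\gets\mathbf 1$. Throughout, $B$ denotes the box $[\lx,\ux]$.
\State Call \textsc{Trim}.\label{st:trim1}
\State For all $k$ at once, set $(\lx_k,\ux_k)\gets(\max\{\lx_k,\ux_k-\theta\},\ \min\{\ux_k,\lx_k+\theta\})$.\label{st:center}
\State Call \textsc{Trim}.\label{st:trim2}
\State For each $s$, with controller $i$ and opponent $j$, use linear programming to find $\pi(s)\in\MD(q_i^{\lx}(s,\cdot))$ such that $\lx_j(s)\le\ip{\pi(s)}{Q_j^{\lx}(s,\cdot)}\le\ux_j(s)$.\label{st:extract}
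\State \Return $\pi$.
\Statex
\Procedure{Trim}{}
\While{some $k$ with $\lx_k<\ux_k$ has $\Lo_k(B)\le\ux_k-\tau$ or $\Hi_k(B)\ge\lx_k+\tau$}
\State If $\Lo_k(B)\le\ux_k-\tau$, decrease $\ux_k$ by $\tau$; otherwise increase $\lx_k$ by $\tau$.
\EndWhile
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Guarantee for \texttt{TrimCenterTrim}}

Let $e^\star(\beta)$ be the smaller root of $9e=\beta(1+2e)^2$, that is,
\[
e^\star(\beta)=\frac{2\beta}{9-4\beta+3\sqrt{9-8\beta}}=\frac\beta9+O(\beta^2).
\]

\begin{theorem}\label{thm:alg}
Fix rational $\gamma\in(0,1)$ and $\kappa\in(0,1]$, let $\beta=\beta(\gamma,\kappa)$, and fix $\ep>e^\star(\beta)/(1-\beta)$. With the parameters of Section~\ref{sec:params}, Algorithm~\ref{alg:main} computes an $\ep$-perfect NE of any two-player turn-based $\gamma$-discounted $\kappa$-controlled game in deterministic polynomial time. The number of actions is unrestricted.
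\end{theorem}

Together with Theorem~\ref{thm:hard}, this identifies the threshold.

\begin{corollary}
There is an absolute constant $C$ with the following property. Whenever $\beta=\beta(\gamma,\kappa)\le1/2$, computing an $\ep$-perfect NE of such a game is \PPAD-hard for $0<\ep<(1-\beta)\beta/9$, and takes polynomial time for $\ep>(1+C\beta)\beta/9$.
\end{corollary}

\subsection{Proof overview for Theorem \ref{thm:alg}}

If two payoff vectors of the controller are close, she has nearly optimal responses to them that share much of their probability mass (Lemma~\ref{lem:overlap}). It follows that \textsc{Trim} can stop only at a box whose width is negligible or lies strictly between $\theta$ and $2\theta$, where $\theta=(1+2e)/3$. Step~\ref{st:center} jumps across this range. It preserves stability because \textsc{Trim} has left no slack in the old endpoints, and because every point of the new box is within $\theta$ of every point of the old one.

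Thus the same factor of two governs both sides. The reduction works when copying can double the strength of a signal, and the algorithm works when it cannot.

\section{Proofs for Section \ref{sec:lb}}

Section~\ref{sec:cells} describes a layout shared by both reductions. Section~\ref{sec:twins} proves Theorem~\ref{thm:hard} and Corollary~\ref{cor:nonperfect}. Sections~\ref{sec:corridors} and~\ref{sec:patient} prove Theorem~\ref{thm:patient}. We drop the superscript $\pi$ when the policy is clear.

\subsection{Implementing the gates with cells}\label{sec:cells}

Fix a \PC{} instance and an odd integer $L$. For each node $w$, create \emph{cells} $(w,0),\dots,(w,L)$. The cell $(w,t)$ has \emph{level} $t$. It is owned by player $1$ if $t$ is even and by player $2$ if $t$ is odd. Each cell $v$ has two input cells $u,u'$, possibly equal, and a bias $b_v\in\{-1,0,1\}$. Its actions are pairs $a=(y,y')\in\{0,1\}^2$, each with a label $\ell(a)\in\{0,1\}$, as follows.
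\begin{center}\small
\begin{tabular}{llcccc}
\toprule
Cell $v$ & Inputs $u,u'$ & Label $1$ & Label $0$ & $b_v$ & $m_v(D)$\\
\midrule
$(w,t)$, $t\ge1$ & both $(w,t-1)$ & $(1,1)$ & $(0,0)$ & $0$ & $D_u$\\
$(w,0)$, $w=\textsf{NOT}(c)$ & both $(c,L)$ & $(0,0)$ & $(1,1)$ & $0$ & $-D_u$\\
$(w,0)$, $w=\textsf{OR}(c,c')$ & $(c,L),(c',L)$ & $(1,0),(0,1)$ & $(0,0)$ & $0$ & $\frac12\max\{D_u,D_{u'}\}$\\
$(w,0)$, $w$ from $\textsf{PURIFY}(c)$ & both $(c,L)$ & $(1,1)$ & $(0,0)$ & $\pm1$ & $D_u$\\
\bottomrule
\end{tabular}
\end{center}
The first output of a \textsf{PURIFY} gate has bias $+1$ and the second has bias $-1$. Since $L$ is odd, the inputs of a cell always belong to its owner's opponent. For a real vector $D$ indexed by cells, the last column evaluates
\[
m_v(D)=\max_{\ell(y,y')=1}\frac{yD_u+y'D_{u'}}2-\max_{\ell(y,y')=0}\frac{yD_u+y'D_{u'}}2 .
\]

Given $D$ and $G>0$, call a node $w$ \emph{faithful} if, for both signs $\sigma\in\{\pm1\}$,
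\[
\sigma\big(m_{(w,0)}(D)+b_{(w,0)}G/2\big)\ge G/2\quad\Longrightarrow\quad\sigma D_{(w,L)}\ge G.
\]

\begin{lemma}\label{lem:decode}
Set $\phi(w)=1$ if $D_{(w,L)}\ge G$, set $\phi(w)=0$ if $D_{(w,L)}\le-G$, and set $\phi(w)=\bot$ otherwise. Then $\phi$ satisfies every gate whose outputs are faithful.
\end{lemma}
\begin{proof}
Let $v$ be the level-$0$ cell of an output. For \textsf{NOT}, input $0$ gives $m_v\ge G$ and input $1$ gives $m_v\le-G$. For \textsf{OR}, an input equal to $1$ gives $m_v\ge G/2$, and two inputs equal to $0$ give $m_v\le-G/2$.

For \textsf{PURIFY}, the two relevant quantities are $D_u+G/2$ and $D_u-G/2$. If $\sigma D_u\ge G$, then both outputs meet the premise with sign $\sigma$. For arbitrary $D_u$, the first output is $1$ if $D_u\ge0$, and the second is $0$ if $D_u\le0$.
\end{proof}

\subsection{Twin states}\label{sec:twins}

We build a game with an arbitrary rational discount factor $\gamma$. Each cell $v$ contributes two states $v^0,v^1$, controlled by its owner $i$ and having the actions of $v$. Let $j$ be the other player. At $v^z$, the action $a=(y,y')$ leads to $u^y$ or $u'^{\,y'}$ with probability $1/2$ each, and pays
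\[
r_i(v^z,a)=\tfrac12+\tfrac\gamma3\,b_v\ell(a),\qquad r_j(v^z,a)=\mathbf 1[\ell(a)=z].
\]
For a stationary policy $\pi$, define $D_v=(W_j(v^1)-W_j(v^0))/(1-\gamma)$.

\begin{lemma}\label{lem:twin}
Suppose that $g(v^0),g(v^1)\le\gamma(1-\gamma)\eta$. If $\sigma(m_v(D)+b_v/3)\ge d>0$ for a sign $\sigma$, then $\sigma D_v\ge1-2\eta/d$.
\end{lemma}
\begin{proof}
Since $W_i(u^y)=W_i(u^0)+(1-\gamma)yD_u$, and likewise for $u'$, there is a number $K_v$ such that
\begin{equation}\label{eq:twinQ}
Q_i^W(v^z,a)=K_v+\gamma(1-\gamma)\Big(\frac{b_v\ell(a)}3+\frac{yD_u+y'D_{u'}}2\Big).
\end{equation}
This does not depend on $z$. Hence, for every cell and every policy, the owner's best-response values at the two twins agree. In particular, $W_j(u^0)=W_j(u^1)$ and $W_j(u'^{\,0})=W_j(u'^{\,1})$. The expected continuation value of player $j$ from $v^z$ therefore depends on neither $z$ nor the action. Let $p^z$ be the probability of label $1$ under $\pi(v^z)$. By \eqref{eq:bellman},
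\begin{equation}\label{eq:signal}
D_v=p^1-(1-p^0)=p^0+p^1-1.
\end{equation}

Suppose $\sigma=1$. By \eqref{eq:twinQ}, every action with label $0$ is worse than the best action by at least $\gamma(1-\gamma)d$. The bound on the local gaps gives $1-p^z\le\eta/d$ for both $z$, and \eqref{eq:signal} gives the claim. If $\sigma=-1$, the same argument gives $p^z\le\eta/d$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $\eta<1/9$, $\xi=2/9-2\eta$, and $L\ge1/(3\xi)$. If the local gap is at most $\gamma(1-\gamma)\eta$ at all states of the cells of $w$, then $w$ is faithful for $G=2/3$.
\end{lemma}
\begin{proof}
For $d\in[1/3,2/3]$ we have $d(1-d)\ge2/9$, and so
\[
1-\frac{2\eta}d=d+\frac{d(1-d)-2\eta}{d}\ge d+\xi .
\]
Assume the premise of faithfulness with sign $\sigma$. Lemma~\ref{lem:twin} with $d=1/3$ gives $\sigma D_{(w,0)}\ge1/3$. Applying it to the subsequent cells in turn gives $\sigma D_{(w,t)}\ge\min\{2/3,\,1/3+t\xi\}$. At $t=L$ this equals $2/3$.
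\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
By Lemma~\ref{lem:slow}, it suffices to prove hardness for unrestricted games with discount factor $\hat\beta$. Put $\eta=\ep/(\hat\beta(1-\hat\beta))<1/9$, choose an odd constant $L$ as in Lemma~\ref{lem:chain}, and build the game above. Its number of states is linear in the size of the circuit. In an $\ep$-perfect NE all local gaps are at most $\ep$, by Lemma~\ref{lem:gap}. Hence all nodes are faithful, and Lemma~\ref{lem:decode} gives a solution of the circuit. It can be read off from $\pi$ using \eqref{eq:signal}. Theorem~\ref{thm:pc} completes the proof.
\end{proof}

\begin{remark}\label{rem:two}
Only the \textsf{OR} cells have three actions. Give them instead the action $(1,1)$ with label $1$ and the action $(0,0)$ with label $0$, and pay the owner $\frac12+\frac{3\gamma}7\ell(a)$. In Lemma~\ref{lem:twin}, the quantity $m_v(D)+b_v/3$ becomes $(D_u+D_{u'})/2+3/7$. Decode with $G=5/7$. Since $|D_u|\le1$, this quantity is at least $2/7$ if some input is $1$, and at most $-2/7$ if both are $0$. The other gates also have margin at least $2/7$ in every case considered in Lemma~\ref{lem:decode}, because $\min\{1/3,\,5/7-1/3\}\ge2/7$. Finally, $d(1-d)\ge10/49$ on $[2/7,5/7]$, so the argument of Lemma~\ref{lem:chain} raises $2/7$ to $5/7$ whenever $\eta<5/49$. At $\gamma=1/2$ this gives hardness for $\ep<5/196$ with two actions and strict alternation, which is the class of games used in \cite{HN25}.
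\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:nonperfect}]
Use discount $\hat\beta$, $\eta=1/18$ and $L=3$, and let $\mu$ be uniform. A circuit with $N$ nodes has at least $N/2$ gates and yields $8N$ states. By Lemma~\ref{lem:gap}, an $\ep$-stationary NE has $\sum_sg(s)\le16N\ep$. Since $\hat\beta(1-\hat\beta)\eta\ge\hat\beta/36$, at most $576N\ep/\hat\beta$ states violate the hypothesis of Lemma~\ref{lem:chain}. Each of them belongs to one node, which is an output of one gate. For $\ep=\delta\hat\beta/1152$, at most $\delta N/2$ gates fail. Now apply Lemma~\ref{lem:slow}.
\end{proof}

\subsection{Corridors}\label{sec:corridors}

Let $n$ be a large integer, $M=n^2$, and $\gamma=1-n^{-3}$. In the rest of this section, $o(1)$ denotes a quantity that tends to zero as $n\to\infty$, uniformly over circuits, cells and policies. For instance, $\gamma^{2M+1}=1-o(1)$. We will eventually fix $n$ to be an absolute constant.

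Use the cells of Section~\ref{sec:cells} with $L=7$. A cell $v$ of level $t$ has \emph{weight} $\lambda_v=\lambda_t$, where
\[
(\lambda_0,\dots,\lambda_7)=(0.60,\ 0.63,\ 0.58,\ 0.51,\ 0.43,\ 0.37,\ 0.33,\ 0.31).
\]
Set $\rho_v(a)=0.58$ if $(b_v,\ell(a))$ is $(+1,0)$ or $(-1,1)$, and set $\rho_v(a)=1$ otherwise.

For each cell $v$, with owner $i$ and opponent $j$, and for each $z\in\{0,1\}$, the game contains a \emph{star} of states controlled by $i$:
\begin{itemize}
\item The star has a \emph{hub} $v^z$. For each action $a=(y,y')$ of $v$, it has a \emph{corridor} with positions $1,\dots,M$. The hub serves as position $0$ of every corridor.
\item At the hub, player $i$ chooses a corridor and moves to its position $1$. Within a corridor, she moves one position forward or back.
\item Every step taken from a state of the star pays $0$ to player $i$ and $2/3$ to player $j$.
\item Moving forward from position $M$ of corridor $a$ \emph{exits} the star. Play goes to the hubs $u^y$ and $u'^{\,y'}$ with probability $\lambda_v/2$ each. With probability $1-\lambda_v$, it goes to an absorbing state that pays $\rho_v(a)$ to player $i$ and $\mathbf 1[\ell(a)=z]$ to player $j$ at every step.
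\end{itemize}

The \emph{discounted probability} of an event that first occurs after $T$ steps is $\E[\gamma^T]$, with $\gamma^\infty=0$. The next lemma expresses the classical principle that reversible walks spread at most diffusively \cite{Car85,Var85}. We prove the form we need directly.

\begin{lemma}\label{lem:corridor}
Fix a stationary policy and a corridor. Let $F_{\rm out}$ be the discounted probability of reaching its position $M$ from the hub before exiting the star. Let $F_{\rm in}$ be the discounted probability of reaching the hub from its position $M$ before exiting. Then $F_{\rm out}F_{\rm in}=o(1)$.
\end{lemma}
\begin{proof}
Fix $\zeta\in(0,1)$ and suppose $F_{\rm out}F_{\rm in}\ge\zeta$. We show that $n$ is bounded in terms of $\zeta$.

Let $f_t$ and $d_t$ be the discounted probabilities of reaching positions $t+1$ and $t-1$, respectively, from position $t$ before exiting. By the strong Markov property, $F_{\rm out}=\prod_{t=0}^{M-1}f_t$ and $F_{\rm in}=\prod_{t=1}^Md_t$. All these factors lie in $(0,\gamma]$. Write $\bar f_t=1-f_t$, $\bar d_t=1-d_t$, and $\nu=1/\gamma-1\ge n^{-3}$.

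For $1\le t\le M-1$, let $p$ be the probability of stepping forward at position $t$. Then $0<p<1$, because $f_t,d_t>0$. Conditioning on the first step gives
\[
f_t=\gamma\big(p+(1-p)f_{t-1}f_t\big),\qquad d_t=\gamma\big(1-p+p\,d_{t+1}d_t\big).
\]
Divide these by $\gamma f_t$ and $\gamma d_t$, respectively, and rearrange:
\[
\frac{p\bar f_t}{f_t}=(1-p)\bar f_{t-1}+\nu\ge(1-p)(\bar f_{t-1}+\nu),\qquad
\frac{(1-p)\bar d_t}{d_t}=p\,\bar d_{t+1}+\nu\ge p\,\bar d_{t+1}.
\]
Multiplying the two inequalities eliminates $p$:
\[
\frac{\bar f_t\,\bar d_t}{\bar f_{t-1}\,\bar d_{t+1}}\ge f_td_t\Big(1+\frac\nu{\bar f_{t-1}}\Big).
\]
Take the product over $t=1,\dots,M-1$. The left side telescopes to $\bar f_{M-1}\bar d_1/(\bar f_0\bar d_M)\le(1-\gamma)^{-2}=n^6$. On the right, $\prod_t f_td_t\ge\zeta$ and $\sum_t\bar f_{t-1}\le\ln(1/F_{\rm out})\le\ln(1/\zeta)$. The function $x\mapsto\ln(1+\nu/x)$ is convex and decreasing, so Jensen's inequality gives
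\[
n^6\ge\zeta\Big(1+\frac{\nu(M-1)}{\ln(1/\zeta)}\Big)^{M-1}.
\]
For fixed $\zeta$ the right side is $\exp(\Omega(n))$, so $n$ is bounded.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{thm:patient}}\label{sec:patient}

Fix a $\frac16$-perfect NE $\pi$ of the corridor game. For a cell $v$ with owner $i$ and opponent $j$, now define $D_v=W_j(v^1)-W_j(v^0)$. The owner's best-response value just after exiting through $a=(y,y')$ is
\[
X_v(a)=(1-\lambda_v)\rho_v(a)+\frac{\lambda_v}2\big(W_i(u^y)+W_i(u'^{\,y'})\big).
\]
Let $X_v^\star=\max_aX_v(a)$. The owner earns nothing inside a star, so her best response walks straight to a best exit. Hence
\[
W_i(v^0)=W_i(v^1)=\gamma^{M+1}X_v^\star=:C_v .
\]
Biased cells have level $0$, and $(1-\lambda_0)(1-0.58)=0.28\lambda_0$. Therefore
\begin{equation}\label{eq:margin}
\Gamma_v:=\max_{\ell(a)=1}X_v(a)-\max_{\ell(a)=0}X_v(a)=\lambda_v\big(m_v(D)+0.28\,b_v\big).
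\end{equation}

Player $j$ owns $u$ and $u'$. Her best-response value just after an exit through $a$ from the star of $v^z$ is thus $Y_v^+$ if $\ell(a)=z$ and $Y_v^-$ otherwise, where
\[
Y_v^-=\lambda_v\frac{C_u+C_{u'}}2,\qquad Y_v^+=Y_v^-+1-\lambda_v .
\]
Let $\omega^z_a$ be the discounted probability under $\pi$, starting at $v^z$, that the first exit is through $a$. Put $\omega^z=\sum_a\omega_a^z$. Player $j$ makes no decisions inside the star, so
\begin{equation}\label{eq:observer}
W_j(v^z)=\frac23(1-\omega^z)+Y_v^+\sum_{\ell(a)=z}\omega_a^z+Y_v^-\sum_{\ell(a)\ne z}\omega_a^z .
\end{equation}

\begin{lemma}\label{lem:apriori}
For large $n$, every cell satisfies $X_v^\star\ge0.52$ and $Y_v^-\le2/3\le Y_v^+$.
\end{lemma}
\begin{proof}
We have $Y_v^-\le\lambda_v<2/3$, so \eqref{eq:observer} gives $W_j(v^z)\ge Y_v^-$ for every cell. Every cell has an action with $\rho_v(a)=1$, so $C_v\ge1-\lambda_v-o(1)$. Apply the first fact to the inputs of a cell $v$ of level $t$, and the second fact to their inputs. With indices modulo $8$,
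\[
X_v^\star\ge1-\lambda_t+\lambda_t\lambda_{t-1}(1-\lambda_{t-2})-o(1).
\]
For $t=0,1,2,3$ the main term exceeds $0.524,\ 0.63,\ 0.56,\ 0.59$, respectively. For $t\ge4$ it is at least $1-\lambda_t\ge0.57$. Thus $X_v^\star\ge0.52$ and $C_v\ge1/2$ for all cells when $n$ is large. Consequently $Y_v^+\ge1-\lambda_v/2>2/3$.
\end{proof}

\begin{lemma}\label{lem:force}
If $\sigma\Gamma_v\ge0.167$ for a sign $\sigma$, then
\[
\sigma D_v\ge(1-\lambda_v)\Big(1-\frac1{6X_v^\star}\Big)-o(1)\qquad\text{and}\qquad\max_zW_j(v^z)\ge\frac23-o(1).
\]
\end{lemma}
\begin{proof}
We treat $\sigma=1$. The other case follows by exchanging the two labels and the two hubs.

Fix $z$ and an action $a$ with label $0$, so that $X_v(a)\le X_v^\star-0.167$. Let $s$ be position $M$ of corridor $a$ in the star of $v^z$. From $s$, the owner earns nothing until play reaches the hub or exits through $a$. Since $V_i\le W_i\le1$, we get $V_i(s)\le F_{\rm in}+X_v(a)$. On the other hand, $W_i(s)\ge\gamma^{2M+1}X_v^\star$. The equilibrium condition at $s$ therefore gives
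\[
F_{\rm in}\ge0.167-\tfrac16-o(1)=\tfrac1{3000}-o(1).
\]
By Lemma~\ref{lem:corridor}, $\omega_a^z\le F_{\rm out}=o(1)$.

Next, $V_i(v^z)\le\omega^zX_v^\star$, while the equilibrium condition at the hub gives $V_i(v^z)\ge\gamma^{M+1}X_v^\star-\frac16$. Hence $\omega^z\ge1-1/(6X_v^\star)-o(1)$ for both $z$. Exits with label $0$ have total weight $o(1)$, so \eqref{eq:observer} yields
\[
W_j(v^1)\ge\tfrac23+\omega^1\big(Y_v^+-\tfrac23\big)-o(1),\qquad
W_j(v^0)\le\tfrac23-\omega^0\big(\tfrac23-Y_v^-\big)+o(1).
\]
The two expressions in parentheses are nonnegative by Lemma~\ref{lem:apriori}, and their sum is $1-\lambda_v$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:patient}]
We show that every node $w$ is faithful for $G=0.56$ when $n$ is large. Assume the premise of faithfulness with sign $\sigma$. We prove by induction on $t$ that $\sigma\Gamma_{(w,t)}\ge0.167$ and $\sigma D_{(w,t)}\ge G_t$, where $G_0=0.27$ and the other $G_t$ are listed below.

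For $t=0$, \eqref{eq:margin} gives $\sigma\Gamma_{(w,0)}\ge0.6\cdot0.28=0.168$. Lemmas~\ref{lem:apriori} and~\ref{lem:force} then give $\sigma D_{(w,0)}\ge0.4\,(1-1/3.12)-o(1)\ge0.27$.

For $t\ge1$, \eqref{eq:margin} gives $\sigma\Gamma_{(w,t)}\ge\lambda_tG_{t-1}$. Lemma~\ref{lem:force} applies to $(w,t-1)$, so one of its hubs is worth at least $2/3-o(1)$ to the owner of $(w,t)$. Hence $X^\star_{(w,t)}\ge1-\lambda_t/3-o(1)$. Provided $\lambda_tG_{t-1}\ge0.167$, Lemma~\ref{lem:force} now gives
\[
\sigma D_{(w,t)}\ge H_t-o(1),\qquad H_t=(1-\lambda_t)\Big(1-\frac1{6-2\lambda_t}\Big).
\]
The following table, with entries rounded down, shows that $\lambda_tG_{t-1}\ge0.167$ and $H_t>G_t$ at every level.
\begin{center}
\begin{tabular}{c|ccccccc}
\toprule
$t$ & 1&2&3&4&5&6&7\\
\midrule
$\lambda_t$ & 0.63&0.58&0.51&0.43&0.37&0.33&0.31\\
$\lambda_tG_{t-1}$ & 0.1701&0.1682&0.1683&0.1677&0.1683&0.1683&0.1674\\
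$H_t$ & 0.2919&0.3332&0.3916&0.4591&0.5102&0.5445&0.5617\\
$G_t$ & 0.29&0.33&0.39&0.455&0.51&0.54&0.56\\
\bottomrule
\end{tabular}
\end{center}
Since $G_7=G$, the node $w$ is faithful.

All error terms are uniform, so a single absolute constant $n$ works for every circuit. Let $\gamma_0=1-n^{-3}$. The number of states is linear in the size of the circuit, and $D$ can be computed from $\pi$ by solving two Markov decision processes. Lemma~\ref{lem:decode} and Theorem~\ref{thm:pc} give hardness at discount $\gamma_0$. Lemma~\ref{lem:slow} extends it to every rational $\gamma\in[\gamma_0,1)$.
\end{proof}

\section{Proofs for Section \ref{sec:ub}}

We first fix the parameters. We then bound how far apart the requirements $\Lo_k$ and $\Hi_k$ can be, and finally follow the steps of Algorithm~\ref{alg:main}.

\subsection{Parameters}\label{sec:params}

The concave function $e\mapsto9e-\beta(1+2e)^2$ is positive at $e=1/4$. Hence $e^\star(\beta)<1/4$, and the function is positive on $(e^\star(\beta),1/4]$. We make the following choices, all of which are constants.
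\begin{itemize}
\item Choose a rational $e$ with $e^\star(\beta)<e<\min\{1/4,(1-\beta)\ep\}$.
\item Set $\theta=(1+2e)/3<1/2$ and $\xi=2e/\beta-2\theta^2$. The choice of $e$ makes $\xi>0$.
\item Set $\rho=\min\{\xi,1-\beta\}$.
\item Choose $\tau>0$ such that $1/\tau$ and $\theta/\tau$ are integers and $\delta:=2\tau/(\alpha\rho)$ satisfies
\begin{equation}\label{eq:delta}
\delta\le\theta,\qquad\frac e{1-\beta}+\frac{2\delta}{(1-\gamma)^2}\le\ep .
\end{equation}
\end{itemize}

\subsection{Overlap of nearly optimal responses}

For $d,w\in[0,1]$, define
\[
\psi(d)=\begin{cases}d& d\le2e,\\ 1+2e-2e/d& d>2e,\end{cases}\qquad\Psi(w)=(1-\alpha)w+\alpha\psi(\beta w).
\]
Equivalently, $\psi(d)=\lambda d+1-\lambda$ with $\lambda=\min\{1,2e/d\}$. Here and below, a positive number divided by $0$ is $+\infty$. In particular, $\psi(d)\ge d$.

\begin{lemma}\label{lem:overlap}
Let $f,f',h,h'\in[0,1]^{\MA(s)}$ satisfy $\|f-f'\|\le d$ and $\|h-h'\|\le d$, where $d\le1$. Then $\lo(f,h)-\hi(f',h')\le\psi(d)$.
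\end{lemma}
\begin{proof}
Let $a$ maximize $f$ and let $a'$ maximize $f'$. The numbers $c=f(a)-f(a')$ and $c'=f'(a')-f'(a)$ are nonnegative, and $c+c'\le2d$. Hence $e/c+e/c'\ge4e/(c+c')\ge2e/d\ge\lambda$. Choose $t,t'\ge0$ with $t+t'=\lambda$, $tc\le e$ and $t'c'\le e$.

Let $p$ put mass $1-t$ on $a$ and mass $t$ on $a'$. Let $p'$ put mass $t'$ on $a$ and mass $1-t'$ on $a'$. Then $p\in\MD(f)$ and $p'\in\MD(f')$, and
\[
\ip ph-\ip{p'}{h'}=t'\big(h(a)-h'(a)\big)+t\big(h(a')-h'(a')\big)+(1-\lambda)\big(h(a)-h'(a')\big).
\]
The right side is at most $\lambda d+1-\lambda=\psi(d)$.
\end{proof}

\begin{lemma}\label{lem:contract}
If $w\in[0,\theta]\cup[2\theta,1]$, then $\Psi(w)\le(1-\alpha\rho)w$.
\end{lemma}
\begin{proof}
It suffices to show that $w-\psi(\beta w)\ge\rho w$. If $\beta w\le2e$, the left side equals $(1-\beta)w$. Otherwise,
\[
w-\psi(\beta w)=w-3\theta+\frac{2e}{\beta w}=\frac{(w-\theta)(w-2\theta)+\xi}{w}\ge\frac\xi w\ge\xi w.\qedhere
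\]
\end{proof}

\begin{lemma}\label{lem:boxes}
The following hold for all boxes $B,B'$ and every coordinate $k$.
\begin{enumerate}
\item[(a)] $\Lo_k(B)$ and $\Hi_k(B)$ lie in $[0,1]$ and can be computed in polynomial time.
\item[(b)] If $B'\subseteq B$, then $\Lo_k(B')\le\Lo_k(B)$ and $\Hi_k(B')\ge\Hi_k(B)$.
\item[(c)] If $\|x-x'\|\le w\le1$ for all $x\in B$ and $x'\in B'$, then $\Lo_k(B')-\Hi_k(B)\le\Psi(w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Both quantities are convex combinations of numbers in $[0,1]$. To compute them, we must optimize over $F_s(B)$. Let $f^a\in F_s(B)$ take its largest allowed value at $a$ and its smallest allowed value at every other action. Suppose $f\in F_s(B)$ is maximized at $a$. Then $f^a(a)-f^a(a')\ge f(a)-f(a')\ge0$ for all $a'$, so $\MD(f^a)\subseteq\MD(f)$. Replacing $f$ by $f^a$ can thus only increase $\lo$ and decrease $\hi$. Both extrema are therefore attained among the $|\MA(s)|$ vectors $f^a$, and each candidate is evaluated by a linear program.

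(b) The functions $y^x$ and $q^x$ are nondecreasing in $x$, so $F_s(B')\subseteq F_s(B)$. Moreover, $\lo(f,h)$ and $\hi(f,h)$ are nondecreasing in $h$. The claim follows from the definitions.

(c) For $x\in B$ and $x'\in B'$ we have $\|y^x-y^{x'}\|\le w$ and $\|q^x-q^{x'}\|\le\beta w$. Applying this to the extreme corners of the two boxes shows that $\|f-f'\|\le\beta w$ for all $f\in F_s(B)$ and $f'\in F_s(B')$. For the opponent's coordinate, the claim is now Lemma~\ref{lem:overlap} with $d=\beta w$. For the controller's coordinate, the difference is at most $(1-\alpha)w+\alpha\beta w\le\Psi(w)$.
\end{proof}

\subsection{Trimming and centering}

All endpoints computed by the algorithm are multiples of $\tau$. Call such a box \emph{trimmed} if it is stable and, for every $k$ with $\lx_k<\ux_k$,
\begin{equation}\label{eq:trimmed}
\ux_k<\Lo_k(B)+\tau\qquad\text{and}\qquad\lx_k>\Hi_k(B)-\tau .
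\end{equation}

\begin{lemma}\label{lem:trim}
Started from a stable box, \textsc{Trim} stops within $2|\MS|/\tau$ iterations at a trimmed sub-box. The width of any trimmed box lies in $[0,\delta]\cup(\theta,2\theta)$.
\end{lemma}
\begin{proof}
An endpoint moves by $\tau$ only if its stability inequality has slack at least $\tau$. By Lemma~\ref{lem:boxes}(b), each iteration therefore preserves stability. Each iteration also reduces $\sum_k(\ux_k-\lx_k)\le2|\MS|$ by $\tau$, and the stopping condition is \eqref{eq:trimmed}.

Let a trimmed box have width $w>0$, attained at coordinate $k$. By \eqref{eq:trimmed} and Lemma~\ref{lem:boxes}(c) with $B'=B$, we have $w\le\Psi(w)+2\tau$. If $w\notin(\theta,2\theta)$, then Lemma~\ref{lem:contract} gives $\alpha\rho w\le2\tau$, that is, $w\le\delta$.
\end{proof}

\begin{lemma}\label{lem:center}
Let $B=[\lx,\ux]$ be trimmed, and put $\lx_k'=\max\{\lx_k,\ux_k-\theta\}$ and $\ux_k'=\min\{\ux_k,\lx_k+\theta\}$. Then $B'=[\lx',\ux']$ is a nonempty stable box of width at most $\theta$.
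\end{lemma}
\begin{proof}
By Lemma~\ref{lem:trim} and \eqref{eq:delta}, the width of $B$ is at most $2\theta$. Hence $B'$ contains the midpoint of $B$. By construction, $B'\subseteq B$ and $\|x-x'\|\le\theta$ for all $x\in B$ and $x'\in B'$. In particular, $B'$ has width at most $\theta$.

Lemma~\ref{lem:boxes}(b) gives $\Lo_k(B')\le\ux_k$ and $\Hi_k(B')\ge\lx_k$. This proves stability at any coordinate with $\lx_k=\ux_k$. Suppose now that $\lx_k<\ux_k$. Since $\delta\le\theta$, we have $\tau\le\alpha\rho\theta$, so Lemma~\ref{lem:contract} gives $\Psi(\theta)\le\theta-\tau$. Apply Lemma~\ref{lem:boxes}(c) to the two boxes in both orders, and use \eqref{eq:trimmed}:
\begin{align*}
\Lo_k(B')&\le\Hi_k(B)+\Psi(\theta)<(\lx_k+\tau)+(\theta-\tau)=\lx_k+\theta,\\
\Hi_k(B')&\ge\Lo_k(B)-\Psi(\theta)>(\ux_k-\tau)-(\theta-\tau)=\ux_k-\theta .
\end{align*}
Thus $\Lo_k(B')\le\ux_k'$ and $\Hi_k(B')\ge\lx_k'$.
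\end{proof}

\subsection{Completion of the proof of Theorem \ref{thm:alg}}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
The initial box is stable by Lemma~\ref{lem:boxes}(a). Step~\ref{st:trim1} produces a trimmed box, and step~\ref{st:center} produces a stable box of width at most $\theta$, by Lemmas~\ref{lem:trim} and~\ref{lem:center}. After step~\ref{st:trim2}, the box $B=[\lx,\ux]$ is trimmed and has width at most $\theta$. By Lemma~\ref{lem:trim}, its width is at most $\delta$.

Let $x=\lx$. Applying Lemma~\ref{lem:boxes}(b) to the one-point box $\{x\}$ gives
\begin{equation}\label{eq:point}
\Lo_k(\{x\})\le\ux_k,\qquad\Hi_k(\{x\})\ge\lx_k\qquad\text{for all }k.
\end{equation}
Fix a state $s$ with controller $i$ and opponent $j$. For $k=(i,s)$, both $\Lo_k(\{x\})$ and $\Hi_k(\{x\})$ equal $\max_aQ_i^x(s,a)$, which therefore lies in $[\lx_k,\ux_k]$. For $k=(j,s)$, the numbers $\ip p{Q_j^x(s,\cdot)}$ with $p\in\MD(q_i^x(s,\cdot))$ fill the interval $[\Lo_k(\{x\}),\Hi_k(\{x\})]$. By \eqref{eq:point}, this interval meets $[\lx_k,\ux_k]$. So the linear programs in step~\ref{st:extract} are feasible, and the output satisfies $\MT^\pi x\in B$.

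It follows that $\|\MT^\pi x-x\|\le\delta$. Since $\MT^\pi$ is a $\gamma$-contraction, $\|W^\pi-x\|\le\delta/(1-\gamma)$. The condition $\pi(s)\in\MD(q_i^x(s,\cdot))$ says that $\pi(s)$ loses at most $\alpha e$ with respect to $Q_i^x(s,\cdot)$. Replacing $x$ by $W^\pi$ changes each action value by at most $\delta/(1-\gamma)$, so
\[
g^\pi(s)\le\alpha e+\frac{2\delta}{1-\gamma}.
\]
By Lemma~\ref{lem:gap}, the identity $\alpha/(1-\gamma)=1/(1-\beta)$, and \eqref{eq:delta}, both players satisfy
\[
\|W_i^\pi-V_i^\pi\|\le\frac e{1-\beta}+\frac{2\delta}{(1-\gamma)^2}\le\ep .
\]

Finally, the algorithm performs at most $4|\MS|/\tau$ trimming iterations. Each solves polynomially many linear programs, whose coefficients have polynomial length because all endpoints lie on a fixed grid. The running time is therefore polynomial.
\end{proof}

\begin{thebibliography}{DFHM26}\small
\bibitem[BPR16]{BPR16} Y.~Babichenko, C.~Papadimitriou, and A.~Rubinstein. Can almost everybody be almost happy? In \emph{ITCS}, 2016. arXiv:1504.02411.
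\bibitem[Car85]{Car85} T.~K. Carne. A transmutation formula for Markov chains. \emph{Bull. Sci. Math.}, 109, 1985.
\bibitem[CZD23]{CZD23} Q.~Cui, K.~Zhang, and S.~S. Du. Breaking the curse of multiagents in a large state space: RL in Markov games with independent linear function approximation. In \emph{COLT}, 2023. arXiv:2302.03673.
\bibitem[DFHM24]{DFHM24} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos. Pure-Circuit: Tight inapproximability for PPAD. \emph{J. ACM}, 2024. arXiv:2209.15149.
\bibitem[DFHM26]{DFHM26} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos. Fisher markets with approximately optimal bundles and the need for a PCP theorem for PPAD. arXiv:2604.27276, 2026.
\bibitem[DGZ23]{DGZ23} C.~Daskalakis, N.~Golowich, and K.~Zhang. The complexity of Markov equilibrium in stochastic games. In \emph{COLT}, 2023. arXiv:2204.03991.
\bibitem[DLM$^+$21]{DLM21} X.~Deng, N.~Li, D.~Mguni, J.~Wang, and Y.~Yang. On the complexity of computing Markov perfect equilibrium in general-sum stochastic games. arXiv:2109.01795, 2021.
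\bibitem[Fin64]{Fin64} A.~M. Fink. Equilibrium in a stochastic $n$-person game. \emph{J. Sci. Hiroshima Univ. Ser. A-I}, 28, 1964.
\bibitem[FKPP26]{FKPP26} G.~Farina, A.~Kontogiannis, I.~Panageas, and V.~Pollatos. The complexity of computing coarse correlated equilibria in Markov games with a single controller. arXiv:2607.10897, 2026.
\bibitem[HN25]{HN25} K.~A. Hansen and X.~Nie. On the complexity of stationary Nash equilibria in discounted perfect information stochastic games. arXiv:2510.11550, 2025.
\bibitem[JMS23]{JMS23} Y.~Jin, V.~Muthukumar, and A.~Sidford. The complexity of infinite-horizon general-sum stochastic games. In \emph{ITCS}, 2023. arXiv:2204.04186.
\bibitem[KM26]{KM26} P.~Kanellopoulos and T.~Melissourgos. Tight inapproximability for generalized circuits. arXiv:2610.26772, 2026.
\bibitem[Ope26]{Ope26} OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, \texttt{github.com/openai/math}, September 2026.
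\bibitem[Sha53]{Sha53} L.~S. Shapley. Stochastic games. \emph{Proc. Natl. Acad. Sci. USA}, 39, 1953.
\bibitem[Var85]{Var85} N.~Th. Varopoulos. Long range estimates for Markov chains. \emph{Bull. Sci. Math.}, 109, 1985.
\bibitem[WLBJ23]{WLBJ23} Y.~Wang, Q.~Liu, Y.~Bai, and C.~Jin. Breaking the curse of multiagency: Provably efficient decentralized multi-agent RL with function approximation. In \emph{COLT}, 2023.
\end{thebibliography}

\appendix
\section{Related Work}\label{sec:related}

\paragraph{Equilibrium computation in stochastic games.} Computing an approximate Markov perfect equilibrium is in \PPAD{} \cite{DLM21,JMS23}. Hardness for turn-based games was proved in \cite{DGZ23} for two players and in \cite{JMS23} for polynomially many players. The closest work to ours is that of Hansen and Nie \cite{HN25}. Besides their explicit constant, they proved that exact equilibrium in two-player turn-based games is in \PPAD. We take from them the use of \PC{} with the players on opposite sides of a bipartition, and the formulation of equilibrium in terms of intervals of values. Farina, Kontogiannis, Panageas and Pollatos \cite{FKPP26} strengthen \cite{DGZ23} in a different direction, proving constant-accuracy hardness of stationary CCE when one player controls all transitions. The sample complexity of learning nonstationary Markov CCE was improved in \cite{CZD23,WLBJ23}.

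\paragraph{Tight inapproximability in \PPAD.} Deligkas, Fearnley, Hollender and Melissourgos \cite{DFHM24} introduced \PC{} to obtain large and tight constants. Implementing \textsf{PURIFY} with two shifted thresholds and restoring a signal by a chain of gadgets follow the pattern of their polymatrix reductions. Representing a bit by two complementary signals is the standard dual-rail encoding; our use of it is to cancel continuation values exactly. Kanellopoulos and Melissourgos \cite{KM26} found the exact threshold for generalized circuits. Their algorithm, and the algorithm of \cite{DFHM24} for well-supported equilibria of two-action polymatrix games, propagate partial information monotonically and give unresolved variables intermediate values. \texttt{TrimCenterTrim} follows a similar plan with real intervals, where Lemma~\ref{lem:center} is needed to keep the intermediate choice consistent.

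\end{document}
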